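\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\Dmin}{\Delta_{\min}}

\begin{document}
\title{Exactly Optimal Regret in Polynomial Time\\ on Randomly Revealed Unit Interval Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A $K$-armed bandit is studied in which some pairs of arms are known to have means within $\epsilon$ of each other and some are known to be at least $\epsilon$ apart. Xu, Vakili, Zhao and Swami obtained order-optimal regret when all pairs are revealed, and when pairs are revealed at random from a graph whose equivalence classes are all large. We remove their structural assumptions and attain the optimal constant for Gaussian rewards. For bounded means with a unique best arm, fixed $\epsilon$, and any fixed probability of revealing a similar pair, a polynomial-time policy matches the asymptotic lower bound of the revealed graph with probability $1-O(K^{-2})$. With several best arms it remains order optimal. The key step shows that the revealed dissimilar pairs have a bounded expected number of feasible orientations, whatever the value of $K$. For complete side information, the optimal constant is found in closed form.
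\end{abstract}
\begin{IEEEkeywords}
Multi-armed bandits, unit interval graph, implication class, asymptotic optimality.
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
In recommendation, advertising and network control, a learner often has more options than it can afford to try. It may, however, know something about how the options compare. Two products may be known to perform about equally well, and two others very differently, although it is not known which of the two is better.

The multi-armed bandit (MAB) model measures the value of such knowledge by regret, the expected reward lost over $T$ plays by not always playing the best of $K$ arms. Without side information, regret grows like $K\log T$. Xu, Vakili, Zhao and Swami \cite{xu} represented similarity and dissimilarity by a unit interval graph (UIG) and showed that the factor $K$ can be greatly reduced.

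When only part of the UIG is revealed, they proved that deciding whether an arm can be optimal is NP-complete. Their policy therefore discards arms by a local rule. It is shown to be order optimal \cite[Corollary~1]{xu} when pairs are revealed at random and four conditions hold:
\begin{enumerate}[(i)]
\item every equivalence class of the UIG has at least $\kappa\log K$ arms;
\item every inner class has two neighboring classes that are mutually dissimilar;
\item similar and dissimilar pairs are revealed with probabilities satisfying $p_S^2p_D\ge 1-e^{-2/\kappa}$;
\item the worst class is more than $4\epsilon$ below the best arm.
\end{enumerate}
Condition (i) already fails if one arm has a neighborhood shared by no other. Moreover, the upper and lower bounds in \cite{xu} have different constants, even with complete side information.

\subsection{Main Results}
The difficulty of the problem lies in the unknown direction of each dissimilar pair. We group these pairs into implication classes, within which one direction forces all the others. Suppose that each similar pair is revealed with probability $p$, and let $\alpha$ be the independence number of the UIG. For means in $[0,1]$ we have $\alpha\le 1+1/\epsilon$. We show that for \emph{every} mean vector, the expected number of classes is $O(\alpha^2p^{-4}\log^2(2/p))$, independently of $K$ (Theorem~\ref{thm:classes}). For fixed $\alpha$ and $p$, the NP-complete problem of \cite{xu} is then solved exactly in expected polynomial time.

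We use this structure in a polynomial-time policy, LICO (Learning by Implication-Class Orientation). Our main result, Theorem~\ref{thm:main}, uses none of conditions (i)--(iv). For fixed $\alpha$ and $p$ and a unique best arm, LICO attains the exact optimal coefficient of $\log T$ with probability $1-O(K^{-2})$ over the side information. With several best arms, its coefficient exceeds the optimum by an amount whose expectation is bounded independently of $K$ and of the small gaps. On every partially revealed graph, its coefficient is at most $9/16$ of that in \cite[Theorem~6]{xu}. It also has a finite-time bound with no term proportional to $K$ (Theorem~\ref{thm:regret}).

For complete side information on a connected UIG that is not a clique, the optimal coefficient is
\[
\sum_{i}\frac{2}{\Delta_i}+\frac{2\Dmax}{(\Dmax+(\alpha-1)\epsilon)^2}
\]
(Theorem~\ref{thm:complete}). Here $\Delta_i$ is the gap of arm $i$, and the sum is over suboptimal arms with the same neighborhood as the best arm. The upper bound in \cite[Theorem~2]{xu} is at least $16$ times larger.

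\subsection{Related Work}
The closest work is \cite{xu}, whose model we adopt. The benchmark is the lower bound of Graves and Lai \cite{gl}. Policies for general structures attain it under regularity conditions \cite{ossb,degenne,dong}, so its attainability without a limit on computation is not our contribution. These policies sample every arm, and they optimize over the set of admissible means. Here that set is a union of up to exponentially many polyhedra. The dependence on the number of arms is reduced in \cite{crop,wf}, but those papers give no polynomial-time method for this set either.

Efficient methods are known for convex structures \cite{dusa}, for classes of combinatorial semi-bandits \cite{cuvelier}, and for multimodal bandits \cite{multimodal}. Similarity constraints alone are convex and are studied in \cite{lipschitz,saber,clus}. In \cite{qi}, playing an arm also reveals the rewards of similar arms, which is a different feedback model. To our knowledge, no earlier result gives the optimal constant in polynomial time in the model of \cite{xu}.

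Several ideas below are borrowed. Estimating, testing and then committing is the scheme of \cite{end,dong}. Implication classes adapt Gallai's forcing relation \cite{gallai} to a partially known graph. The uniqueness of the order of a connected UIG, up to reversal and equivalent arms, is due to Roberts \cite{roberts}. The integer-valued configurations in our lower bounds are related to Pirlot's minimal representations of semiorders \cite{pirlot}.

\section{Multi-Armed Bandits on Unit Interval Graphs}
\subsection{Problem Formulation}
The arms are $V=\{1,\dots,K\}$. All rewards are independent, and those of arm $i$ are identically distributed and $1$-sub-Gaussian with mean $\mu_i$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $A$ be the set of optimal arms. We assume $A\ne V$ and write $\Dmax$ and $\Dmin$ for the largest and the smallest positive gap.

Arms $i,j$ are \emph{similar} if $|\mu_i-\mu_j|<\epsilon$ and \emph{dissimilar} otherwise. The similar pairs form a UIG $G^*$, whose independence number satisfies $\alpha\le1+\Dmax/\epsilon$. Arms with the same closed neighborhood in $G^*$ are \emph{equivalent}. The player knows $\epsilon$, the horizon $T\ge3$, a set $S$ of similar pairs and a set $D$ of dissimilar pairs. The admissible mean vectors are
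\[
\Theta=\{\lambda\in\mathbb R^K:\ |\lambda_i-\lambda_j|<\epsilon\ \ \forall ij\in S,\quad |\lambda_i-\lambda_j|\ge\epsilon\ \ \forall ij\in D\}.
\]
We call the first group of inequalities the $S$-constraints.

The regret is $R(T)=\sum_i\Delta_i\E[n_i(T)]$, where $n_i(T)$ counts the plays of arm $i$. Throughout, ``Gaussian'' means Gaussian with unit variance. A policy is \emph{uniformly good} if its regret is $o(T^a)$ for all $a>0$ on every Gaussian instance with means in $\Theta$.

Call $x\in[0,\infty)^K$ \emph{feasible} for a set $\Lambda\subseteq\mathbb R^K$ if $\sum_ix_i(\lambda_i-\mu_i)^2\ge2$ for all $\lambda\in\Lambda$. Let $c(\Lambda)$ be the infimum of the \emph{cost} $\sum_ix_i\Delta_i$ over feasible $x$. A set and its closure have the same feasible vectors. Define
\[
H=\{\lambda:\lambda_a=\mu^*\ \forall a\in A\},\qquad
\Lambda^*=\{\lambda\in\Theta\cap H:\max_i\lambda_i>\mu^*\},\qquad c^*=c(\Lambda^*).
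\]
The following is the Graves--Lai bound for this model.

\begin{proposition}\label{prop:lower}
For Gaussian rewards, every uniformly good policy satisfies $\liminf_{T\to\infty} R(T)/\log T\ge c^*$. Moreover, $c^*\ge1/(2\Dmax)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{Implication Classes and Cells}\label{sec:cells}
Let $d$ denote distance in the graph $(V,S)$. Each edge $uv\in D$ gives two arcs, $(u,v)$ and $(v,u)$. A vector $\lambda$ \emph{descends} along $(u,v)$ if $\lambda_u-\lambda_v\ge\epsilon$.

\begin{definition}[\textbf{Implication Class}]
Arcs $(u,v)$ and $(u',v')$ are linked if $d(u,u')+d(v,v')\le2$. An implication class is the set of edges underlying a connected component of this relation. The number of implication classes is denoted by $k$.
\end{definition}

Suppose that $\lambda\in\Theta$ descends along $(u,v)$ and that $(u',v')$ is linked to it. Then $\lambda_{u'}-\lambda_{v'}>\lambda_u-\lambda_v-2\epsilon\ge-\epsilon$. Since $u'v'\in D$, the vector $\lambda$ descends along $(u',v')$ too. As $\Theta\ne\emptyset$, each class therefore comes from two distinct components, which are reverses of each other. We call them its two \emph{orientations}. Every $\lambda\in\Theta$ descends along all arcs of one of them.

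\begin{definition}[\textbf{Cell}]
For a choice $\tau$ of one orientation per class, the cell $\Theta_\tau$ consists of the vectors that satisfy the $S$-constraints and descend along all chosen arcs. Its candidate set $B_\tau$ consists of the arms that are optimal for some $\lambda\in\Theta_\tau$. The cell containing $\mu$ is $\Theta_\sigma$.
\end{definition}

The cells partition $\Theta$. Each is defined by strict and weak bounds on differences of two coordinates. It is thus convex, invariant under adding a constant to all coordinates, and closed under coordinatewise maxima. The set $B_\tau$ is computed by $K$ linear programs.

We repeatedly use one fact about a nonempty set $P$ defined by strict and weak linear inequalities. Its closure $\overline P$ is obtained by making all the inequalities weak, and $(1-t)\lambda+t\lambda'\in P$ whenever $\lambda\in\overline P$, $\lambda'\in P$ and $0<t\le1$.

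\section{Complete Side Information}
When all pairs are revealed and $G^*$ is connected, the player has two tasks. It must separate the best arm from its equivalent arms, and it must rule out the reversed order. The next theorem gives the exact cost of each.

\begin{theorem}\label{thm:complete}
Suppose that all pairs are revealed and that $G^*$ is connected but not a clique. Let $B^+$ be the equivalence class containing $A$. Then $k=1$ and
\begin{equation}\label{eq:closed}
c^*=\sum_{i\in B^+\setminus A}\frac2{\Delta_i}+\frac{2\Dmax}{(\Dmax+(\alpha-1)\epsilon)^2}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:complete}.\end{proof}

\begin{remark}
Since $k=1$, the policy of the next section attains (\ref{eq:closed}) for any number of optimal arms. The coefficient in \cite[Theorem~2]{xu} is at least $\sum_{i\in B^+\setminus A}32/\Delta_i+32/\Dmax\ge16c^*$.
\end{remark}

\section{Partial Side Information}
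\subsection{Offline Enumeration}
Order the classes arbitrarily. Call an orientation of the first $j$ classes \emph{consistent} if some vector satisfies the $S$-constraints and descends along its arcs. Let $N$ be the maximum, over $0\le j\le k$, of the number of consistent orientations.

\medskip\noindent\textbf{LICO (Step 1): Offline Enumeration.}
\begin{enumerate}
\item Compute the classes and a set $F$ containing one edge from each.
\item For $j=1,\dots,k$, extend each consistent orientation of the first $j-1$ classes in both ways, and keep the consistent extensions. Give up if more than $K$ are kept.
\item Let $B_0$ be the set of arms $i$ for which there is no $uv\in D$ with $iu,iv\in S$.
\end{enumerate}
\medskip

If $N\le K$, this lists all nonempty cells. The set $B_0$ is the output of the local rule in \cite{xu}. It contains every $B_\tau$, because two arms similar to an optimal arm are similar to each other.

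We analyze this step under the following assumption.

\begin{assumption}\label{as:random}
For some $p\in(0,1]$, the set $S$ contains a random set $S_0$ that is independent of $D$ and includes each similar pair independently with probability $p$.
\end{assumption}

This covers the random model of \cite{xu} with $p=p_S$ and any $p_D$. It also covers independent revelation with probabilities that depend on the means, provided that those of the similar pairs are at least $p$.

\begin{theorem}\label{thm:classes}
There are a universal constant $C$ and a function $f$ such that, for every $K$ and every $\mu$, Assumption~\ref{as:random} implies
\[
\E[k]\le\Gamma:=C\alpha^2p^{-4}\log^2(2/p),\qquad \E[(1+k)N^2]\le f(\alpha,p).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:classes}.\end{proof}

\begin{remark}
If it never gives up, the enumeration computes the full candidate set $\bigcup_\tau B_\tau$ with $N\cdot\mathrm{poly}(K)$ linear programs. For fixed $\alpha$ and $p$, this takes expected polynomial time, although deciding membership in that set is NP-complete in the worst case \cite[Theorem~4]{xu}.
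\end{remark}

\subsection{Online Orientation and Testing}
Write $L=\log T$. Each step below uses fresh rewards, and play stops at time $T$. By UCB we mean the policy of \cite[Theorem~7.1]{book} with horizon $T$. On a set $B$ containing an optimal arm, its regret is at most
\begin{equation}\label{eq:ucb}
\sum_{i\in B\setminus A}\big(16L/\Delta_i+3\Delta_i\big).
\end{equation}
The basic routine learns the cell from the endpoints of $F$ alone.

\medskip\noindent\textbf{Routine \textsc{Orient}.}
\begin{enumerate}
\item For each $uv\in F$, play $u$ and $v$ alternately until, after $n$ plays of each, their sample means differ by more than $\sqrt{12L/n}$. Orient the class so that this edge points toward the smaller sample mean.
\item Let $\tau$ be the result. Run UCB on $B_\tau$, or play arbitrarily if $B_\tau=\emptyset$.
\end{enumerate}
\medskip

For long horizons, LICO first guesses an orientation $\hat\sigma$ and a set $\hat A$ of optimal arms, and tests the guess. The test uses a family of convex \emph{regions} covering $\Theta$. If $N\le K$, the regions are the nonempty cells. Otherwise they are $\Theta_{\hat\sigma}$ and, for each edge of $F$ directed as $(u,v)$ by $\hat\sigma$, the set of vectors satisfying the $S$-constraints and $\lambda_v-\lambda_u\ge\epsilon$.

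A \emph{piece} is a nonempty set of the form
\[
\{\lambda\in Q:\lambda_j>\lambda_a\ \forall a\in\hat A\},\qquad Q\text{ a region},\ j\in B_0 .
\]
Let $\Lambda(\hat\sigma,\hat A)$ be the union of the closures of the pieces. It contains every $\lambda\in\Theta$ for which no arm of $\hat A$ is optimal.

\medskip\noindent\textbf{LICO (Step 2): Online Learning.} Let $r=\lfloor L^{1/5}\rfloor$ and $w=\epsilon/r$. To \emph{fall back} means to run \textsc{Orient} for the remaining time.
\begin{enumerate}
\item Fall back unless $r\ge\max\{K,3\}$ and $2Ke^{-r\epsilon^2/8}\le L^{-2}$.
\item Play each arm $r^3$ times, and round its sample mean to the nearest multiple $\hat\mu_i$ of $w$. Obtain $\hat\sigma$ by pointing each edge of $F$ toward the smaller estimate, breaking ties arbitrarily. Put $\hat\Delta_i=\max_j\hat\mu_j-\hat\mu_i$ and $\hat A=\{i\in B_{\hat\sigma}:\hat\Delta_i\le2w\}$. Fall back if $\hat A=\emptyset$.
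\item Consider the program
\begin{equation}\label{eq:program}
\min_{x\in[0,2r]^K}\sum_ix_i(\hat\Delta_i+2w)\quad\text{s.t.}\quad
\sum_ix_i\big(|\lambda_i-\hat\mu_i|-2w\big)_+^2\ge2\quad\forall\lambda\in\Lambda(\hat\sigma,\hat A).
\end{equation}
Fall back if $(r,\dots,r)$ violates the constraint. Otherwise compute a point $x$ that satisfies it and is within $1/r$ of the optimal value. Fall back if the value of $x$ exceeds $5\hat U$, where
\[
\hat U=\sum_{i\in B_{\hat\sigma}\setminus\hat A}\frac1{\hat\Delta_i+2w}
+\sum_{uv\in F}\frac{(\hat\Delta_u+\hat\Delta_v-4w)_+}{(|\hat\mu_u-\hat\mu_v|+2w)^2}.
\]
\item Play each arm $i$ another $r^3+\lfloor x_iL\rfloor$ times. The test \emph{passes} if each new sample mean is within $2w$ of the corresponding $\hat\mu_i$. If it passes, run UCB on $\hat A$. Otherwise fall back.
\end{enumerate}

\subsection{Exact Optimality}
We first bound the regret on an arbitrary partially revealed graph. Define
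\[
W=\sum_{uv\in F}\frac{\Delta_u+\Delta_v}{(\mu_u-\mu_v)^2}\le\frac{2k\Dmax}{\epsilon^2},\qquad
U=W+\sum_{i\in B_\sigma\setminus A}\frac1{\Delta_i},\qquad \bar c=c\big(\Lambda(\sigma,A)\big).
\]
As in \cite{xu}, let $z\in[0,1]^{B_0}$ be a minimum fractional dominating set of the graph induced by $S$ on $B_0$. Thus $z$ sums to at least $1$ over each closed neighborhood in that graph.

\begin{theorem}\label{thm:regret}
For every $(S,D)$ and every $\mu\in\Theta$, LICO has the following properties.
\begin{enumerate}[(a)]
\item For every $T\ge3$,
\[
R(T)\le53\,U\log T+3(k+|B_\sigma|)\Dmax+\rho ,
\]
where $\rho=0$ if the policy falls back in line 1, and $\rho=(2L^{4/5}+6)\Dmax+16/\Dmin$ otherwise.
\item $\limsup_{T\to\infty}R(T)/\log T\le\bar c$.
\item $\bar c=c^*$ if $k\le1$, or if $N\le K$ and $|A|=1$. In all cases, $c^*\le\bar c\le c^*+4W$ and
\begin{equation}\label{eq:dominate}
\bar c\le\frac92\Bigg(\sum_{i\in B_0:\,0<\Delta_i\le4\epsilon}\frac1{\Delta_i}+\sum_{i\in B_0:\,\Delta_i>4\epsilon}\frac{z_i}{\Delta_i}\Bigg).
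\end{equation}
\item Apart from $O(K)$ arithmetic operations per play, the total running time is polynomial in $K$, $\log T$ and the bit lengths of $\epsilon$ and of a reward.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:regret}.\end{proof}

\begin{remark}
The coefficient of $\log T$ in \cite[Theorem~6]{xu} is at least $8$ times the first sum in (\ref{eq:dominate}) plus $32$ times the second. Hence $\bar c$ is at most $9/16$ of it on every graph. In particular, the guarantee of \cite[Corollary~1]{xu} carries over to LICO.
\end{remark}

We can now state the main result. Its probabilities and expectations are over the side information, on which both $c^*$ and $\bar c$ depend.

\begin{theorem}\label{thm:main}
Let $\mu$ be arbitrary and let Assumption~\ref{as:random} hold.
\begin{enumerate}[(a)]
\item If the best arm is unique, then with probability at least $1-f(\alpha,p)/K^2$, LICO satisfies
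\[
\limsup_{T\to\infty}\frac{R(T)}{\log T}\le c^*.
\]
For Gaussian rewards, the limit then exists and equals $c^*$. Moreover, $\E[\bar c-c^*]\le8f(\alpha,p)\Dmax/(\epsilon K)^2$.
\item For any number of optimal arms, $\E[\bar c-c^*]\le8\Gamma\Dmax/\epsilon^2$ and $\E[\bar c/c^*]\le1+16\Gamma(\Dmax/\epsilon)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:classes}, both $\PP(N>K)$ and $\E[k\,\mathbb I\{N>K\}]$ are at most $f(\alpha,p)/K^2$. By Theorem~\ref{thm:regret}(c), $\bar c-c^*\le8k\Dmax/\epsilon^2$, and the difference vanishes when $|A|=1$ and $N\le K$. LICO is uniformly good by Theorem~\ref{thm:regret}(a). The claims now follow from Theorem~\ref{thm:regret}(b), Proposition~\ref{prop:lower} and $\E[k]\le\Gamma$.
\end{proof}

\begin{remark}
The exact constant is an asymptotic statement, since the test is used only when $\log T\ge K^5$. At shorter horizons, including $T<K$, the guarantee is Theorem~\ref{thm:regret}(a) with $\rho=0$. Section~\ref{sec:minimax} shows that its dependence on $B_\sigma$ cannot be avoided.
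\end{remark}

\section{Extensions}
\subsection{Extension to Large Independence Numbers}
The function $f$ obtained in our proof grows quickly with $\alpha$. If the means are locally dense, no bound on $\alpha$ is needed.

\begin{proposition}\label{prop:blocks}
Suppose that the arms, in decreasing order of mean, split into consecutive blocks $V_1,\dots,V_n$ of size at least $m$, with $n\ge2$. Suppose that each $V_a\cup V_{a+1}$ is a clique of $G^*$ and that all pairs in $V_1\times V_n$ are dissimilar. Reveal similar and dissimilar pairs independently with probabilities $p_S$ and $p_D$, where
\[
(1-p_S^2)^m\le K^{-2},\qquad(1-p_D)^m\le K^{-2}.
\]
Then $k=1$, and hence $\bar c=c^*$, with probability tending to $1$ as $m\to\infty$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:blocks}.\end{proof}

If $G^*$ is connected and not a clique, conditions (i) and (iii) of the introduction imply these hypotheses. Indeed, take the equivalence classes as blocks and $m=\lceil\kappa\log K\rceil$, so that $(1-p_S^2p_D)^m\le K^{-2}$. Thus LICO is exactly optimal with high probability in the setting of \cite[Corollary~1]{xu}, for any $\alpha$ and any $|A|$.

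\subsection{Extension to Worst-Case Regret}\label{sec:minimax}
The size of $B_\sigma$ also determines the worst-case regret on a cell, up to the cost of learning the orientation.

\begin{proposition}\label{prop:minimax}
Let $b=|B_\sigma|$. With MOSS \cite[Chapter~9]{book} in place of UCB, \textsc{Orient} satisfies
\[
R(T)\le39\sqrt{bT}+48W\log T+(3k+b)\Dmax .
\]
Conversely, let $b\ge2$ and $T\ge(b-1)\max\{1,\epsilon^{-2}\}$. For every policy, the supremum of the regret over Gaussian instances in $\Theta_\sigma$ with largest gap at most $\Dmax+\epsilon$ is at least $\sqrt{(b-1)T}/27$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:minimax}.\end{proof}

\section{An Example}
Let $K=2n+1$ and $p_S=p_D=1/2$. Arm $1$ has mean $0$, there are $n$ middle arms with mean $-0.6\epsilon$, and there are $n$ bottom arms with mean $-1.2\epsilon$. Every dissimilar pair consists of arm $1$ and a bottom arm. The local rule therefore removes no bottom arm, and the bound of \cite[Theorem~6]{xu} is $\Omega(K\epsilon^{-1}\log T)$.

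With probability $1-e^{-\Omega(n)}$, any two bottom arms have a common $S$-neighbor, and every arm $i\ne1$ has an $S$-neighbor $v$ with $1v\in D$. Then $k=1$, and every $\lambda\in\Theta_\sigma$ has $\lambda_i<\lambda_v+\epsilon\le\lambda_1$. So $B_\sigma=\{1\}$ and $U=1/(1.2\epsilon)$. For $\epsilon\le1$, Theorem~\ref{thm:regret}(a) gives regret $O(\epsilon^{-1}\log T)$ at every horizon, which is smaller by a factor of order $K$.

\section{Conclusion}
When similar pairs are revealed at random, the dissimilar pairs fall into few implication classes, for any means in a bounded range. This gives a polynomial-time policy with the optimal regret constant and no structural assumptions on the UIG. Two cases remain in which we bound the excess over the optimum without proving that it vanishes: graphs with $N>K$, and instances with several optimal arms and $k\ge2$. It would also be useful to remove the need to know $T$, and to reach the optimal constant at shorter horizons.

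\appendices
\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
The argument is standard. Fix $\lambda\in\Lambda^*$, and let $J$ be the event that the arms of $A$ receive at most $T/2$ plays in total. The regret under $\mu$ is at least $\frac T2\Dmin\PP_\mu(J)$, and the regret under $\lambda$ is at least $\frac T2(\max_i\lambda_i-\mu^*)\PP_\lambda(J^c)$. Both probabilities are therefore $o(T^{a-1})$ for every $a>0$. The Bretagnolle--Huber inequality and the divergence decomposition \cite[Theorem~14.2, Lemma~15.1]{book} give
\[
\PP_\mu(J)+\PP_\lambda(J^c)\ge\tfrac12\exp\Big(-\tfrac12\sum_i\E_\mu[n_i(T)](\lambda_i-\mu_i)^2\Big).
\]
Hence $\liminf_T\sum_{i\notin A}\E_\mu[n_i(T)](\lambda_i-\mu_i)^2/\log T\ge2$.

If $\liminf_T R(T)/\log T$ is finite, take a subsequence that attains it and along which $\E_\mu[n_i(T)]/\log T\to x_i$ for all $i\notin A$. Set $x_a=0$ on $A$. Then $x$ is feasible for $\Lambda^*$, which proves the first claim.

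The \emph{mirror image} $\mu^-$, defined by $\mu^-_i=\mu^*+\Delta_i$, lies in $\Lambda^*$. So every feasible $x$ has $2\le4\sum_ix_i\Delta_i^2\le4\Dmax\sum_ix_i\Delta_i$, which proves the second.

\section{Proof of Theorem \ref{thm:complete}}\label{app:complete}
Sort the arms by mean, and let $o$ be the best and $\ell$ the worst. Consecutive arms are similar because $G^*$ is connected. Given an arc $(u,v)$ along which $\mu$ descends, move $v$ down to $\ell$ and then $u$ up to $o$, one position at a time. Each move gives a linked arc. Hence $k=1$ and $\Theta=\Theta_\sigma\cup(-\Theta_\sigma)$.

Next, $B_\sigma\subseteq B^+$. An arm dissimilar to $o$ lies below $o$ throughout $\Theta_\sigma$. If $i\notin B^+$ is similar to $o$, its closed neighborhood strictly contains that of $o$. So it has a neighbor $v$ dissimilar to $o$, and $\lambda_i<\lambda_v+\epsilon\le\lambda_o$ on $\Theta_\sigma$.

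\emph{Upper bound.} Take $x_i=2/\Delta_i^2$ on $B^+\setminus A$, $x_\ell=2/(\Dmax+(\alpha-1)\epsilon)^2$, and $x_i=0$ elsewhere. Its cost is the right side of (\ref{eq:closed}). To check feasibility, let $\lambda\in\Lambda^*$. If $\lambda\in\Theta_\sigma$, then $\lambda_i>\mu^*$ for some $i\in B^+\setminus A$, and the term of $i$ suffices. Suppose that $\lambda\in-\Theta_\sigma$. Replacing the extreme arms of a maximum independent set by $o$ and $\ell$ keeps it independent. Its order is reversed in $\lambda$, so $\lambda_\ell\ge\mu^*+(\alpha-1)\epsilon$ and the term of $\ell$ suffices.

\emph{Lower bound.} Let $x$ be feasible for $\Lambda^*$. For $i\in B^+\setminus A$, replacing $\mu_i$ by $\mu^*+\eta$ gives a point of $\Lambda^*$ for all small $\eta>0$. Hence $x_i\ge2/\Delta_i^2$.

Let $h_j$ be the largest number of steps in a sequence of arms from $o$ to $j$ whose mean drops by at least $\epsilon$ at each step, with $h_j=0$ if $\Delta_j<\epsilon$. Then $h_j$ is nondecreasing in $\Delta_j$, $h_j\le\alpha-1$ and $\epsilon h_j\le\Delta_j$. Define $\lambda_j=\mu_j$ on $B^+$ and $\lambda_j=\mu^*+\epsilon h_j$ elsewhere. We check that $\lambda$ lies in the closure of $-\Theta_\sigma$.
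\begin{itemize}
\item If $\mu_i\ge\mu_j+\epsilon$, then $j\notin B^+$ and $h_j\ge h_i+1$. Thus $\lambda_j\ge\lambda_i+\epsilon$.
\item If $i,j$ are similar and $i\in B^+$, then $h_j=0$. Both $\lambda_i$ and $\lambda_j$ lie in $(\mu^*-\epsilon,\mu^*]$.
\item If $i,j\notin B^+$ are similar, then $|h_i-h_j|\le1$. For if $h_j\ge h_i+2$, the arm $v$ preceding $j$ in a longest sequence has $h_v>h_i$. Then $\mu_i>\mu_v\ge\mu_j+\epsilon$, a contradiction.
\end{itemize}
Consequently $(1-t)\lambda+t\mu^-\in\Lambda^*$ for $0<t\le1$. Letting $t\to0$ gives $\sum_{j\notin B^+}x_j(\Delta_j+\epsilon h_j)^2\ge2$. The function $y\mapsto y/(y+\epsilon h_j)^2$ is nonincreasing for positive $y\ge\epsilon h_j$. Therefore
\[
\sum_{j\notin B^+}x_j\Delta_j\ge\min_{j\notin B^+}\frac{2\Delta_j}{(\Delta_j+\epsilon h_j)^2}\ge\frac{2\Dmax}{(\Dmax+(\alpha-1)\epsilon)^2}.
\]
Adding the cost on $B^+\setminus A$ proves (\ref{eq:closed}).

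\section{Proof of Theorem \ref{thm:classes}}\label{app:classes}
We first show that a random graph has few vertices that prevent it from having diameter two, uniformly in its size.

\begin{lemma}\label{lem:gnq}
In the random graph $G(n,q)$, take a largest family of disjoint vertex pairs at distance greater than $2$, and let $Z$ be the number of vertices it covers. The uncovered vertices are pairwise within distance $2$, so the graph has at most $Z+1$ components. For every $n$ and every integer $t\ge20q^{-2}\log(2/q)$,
\[
\PP(Z\ge4t)\le e^{-q^2t^2}.
\]
In particular, $\E[Z^2]=O(q^{-4}\log^2(2/q))$.
\end{lemma}
\begin{proof}
The first claim follows from maximality. If $Z\ge4t$, then $n\ge4t$ and there are $t$ disjoint pairs, none of which has a common neighbor. Fix $t$ disjoint pairs. Each of the other $n-2t\ge n/2$ vertices is a common neighbor of each pair with probability $q^2$, and these events are independent. Thus
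\[
\PP(Z\ge4t)\le\big(n^2e^{-q^2n/2}\big)^t .
\]
For $n\ge80q^{-2}\log(2/q)$ we have $8\log n\le q^2n$. So the right side is at most $e^{-q^2nt/4}\le e^{-q^2t^2}$. Summing the tail gives the moment bound.
\end{proof}

Condition on $D$, which leaves the law of $S_0$ unchanged. Partition the arms by repeatedly removing a best remaining arm together with all remaining arms similar to it. The parts $P_1,P_2,\dots$ are cliques of $G^*$. There are at most $\alpha$ of them, since their best arms are pairwise dissimilar.

We apply Lemma~\ref{lem:gnq} to two kinds of graphs. First, $S_0$ induces $G(|P_a|,p)$ on each part $P_a$. Let $X$ be the union, over all parts, of the covered vertices. Any two arms of $P_a\setminus X$ satisfy $d\le2$. Hence
\begin{equation}\label{eq:star}
\text{for every arm $u$ and every $b$, all edges of $D$ from $u$ to $P_b\setminus X$ lie in one class.}
\end{equation}

Second, for $a<b$, fix a maximal matching $M_{ab}$ among the edges of $D$ between $P_a$ and $P_b$, chosen using $D$ only. Join two of its edges $uv$ and $u'v'$, where $u,u'\in P_a$, if $uu'\in S_0$ and $vv'\in S_0$. Different pairs of matching edges involve different pairs of arms, so this graph is $G(|M_{ab}|,p^2)$. Let $Y_{ab}$ be its number of components. Joined edges are in the same class, so $M_{ab}$ meets at most $Y_{ab}$ classes.

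Now consider any $uv\in D$. Its endpoints lie in different parts, and there are three cases.
\begin{enumerate}
\item Both endpoints are in $X$. There are at most $|X|^2$ such edges.
\item Exactly one endpoint is in $X$. By (\ref{eq:star}), these edges meet at most $\alpha|X|$ classes.
\item Neither endpoint is in $X$. By maximality, an edge of the relevant matching shares an endpoint with $uv$. Name the endpoints so that this edge is $uv'$, where possibly $v'=v$. If $v'\notin X$, then $uv$ is in the class of $uv'$ by (\ref{eq:star}). If $v'\in X$, then $v'$ and the part containing $u$ determine $u$, as its partner in the matching. They also determine the part containing $v$. By (\ref{eq:star}), such edges meet at most $\alpha|X|$ classes.
\end{enumerate}
Thus all but at most $J=2\alpha|X|+\sum_{a<b}Y_{ab}$ classes contain an edge inside $X$, and $k\le|X|^2+J$. Lemma~\ref{lem:gnq} and the Cauchy--Schwarz inequality give
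\[
\E|X|^2=O\big(\alpha^2p^{-4}\log^2(2/p)\big),\qquad \E[Y_{ab}]=O\big(p^{-4}\log(2/p)\big).
\]
This proves the bound on $\E[k]$.

For the second bound, note that some set of $s\le|X|+2J$ arms contains both endpoints of an edge from every class. A consistent orientation is determined by the order in which a witnessing vector places these arms, with ties broken arbitrarily. Hence $N\le s!$ and $k\le s^2$.

Let $Z^*$ be the largest of the at most $\alpha^2$ variables $Z$ used above. Then $s\le6\alpha^2(Z^*+1)$, and $\PP(Z^*\ge4t)\le\alpha^2e^{-p^4t^2}$ for all $t$ above a threshold depending only on $p$. On $\{Z^*<4t+4\}$ we have $(1+k)N^2\le\exp(O_\alpha(t\log t))$ for $t\ge2$. Summing over $t$ bounds $\E[(1+k)N^2]$ by a finite quantity that depends only on $\alpha$ and $p$.

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}
\subsection{Part (c)}
Write $\Lambda=\Lambda(\sigma,A)$. It contains $\Lambda^*$, so $\bar c\ge c^*$.

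We first show that $\bar c=c(\Lambda\cap H)$. Let $x$ be feasible for $\Lambda\cap H$, and put $x'_i=(1+\eta)x_i+\eta$ with $\eta>0$. The set $\{\lambda\in\Lambda:\sum_ix'_i(\lambda_i-\mu_i)^2\le2\}$ is compact and disjoint from $H$. On it, $\sum_{a\in A}(\lambda_a-\mu_a)^2\ge\delta$ for some $\delta>0$. Adding $2/\delta$ to the coordinates of $x'$ in $A$ makes it feasible for $\Lambda$ at no extra cost. Letting $\eta\to0$ proves the claim.

Let $P$ be a piece with index $j$ whose region is a cell. Since $P$ is nonempty, $j\notin A$. If $P\cap H\ne\emptyset$, the fact at the end of Section~\ref{sec:cells} shows that $\overline P\cap H$ is the closure of $P\cap H$, which is a subset of $\Lambda^*$. We have $P\cap H\ne\emptyset$ in each of the following cases.
\begin{enumerate}
\item $|A|=1$: translate any point of $P$ into $H$.
\item The cell is $\Theta_\sigma$: translate a point of $P$ so that its maximum over $A$ is $\mu^*$, and take its coordinatewise maximum with $\mu$.
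\item The cell is $-\Theta_\sigma$: take $\mu^-$.
\end{enumerate}
If $N\le K$ and $|A|=1$, every piece is in the first case. If $k\le1$, then $N\le2\le K$ and every piece is in the second or third. Either way $\Lambda\cap H\subseteq\overline{\Lambda^*}$, so $\bar c=c^*$.

In general, let $x^F$ be the sum, over $uv\in F$, of the vectors that place $4/(\mu_u-\mu_v)^2$ on each of $u$ and $v$. Its cost is $4W$. A point $\lambda$ in the closure of a region other than $\Theta_\sigma$ reverses some $uv\in F$, so
\[
(\lambda_u-\mu_u)^2+(\lambda_v-\mu_v)^2\ge(\mu_u-\mu_v)^2/2 .
\]
Thus $x^F$ is feasible for all these regions. By the second case above, the remaining points of $\Lambda\cap H$ lie in the closure of $\Lambda^*\cap\Theta_\sigma$. Therefore
\[
\bar c\le c(\Lambda^*\cap\Theta_\sigma)+4W\le c^*+4W .
\]
Every point of $\Lambda^*\cap\Theta_\sigma$ has $\lambda_i>\mu^*$ for some $i\in B_\sigma\setminus A$. Taking $x_i=2/\Delta_i^2$ on that set gives a bound needed later:
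\begin{equation}\label{eq:4U}
\bar c\le4U.
\end{equation}

To prove (\ref{eq:dominate}), for $i\in B_0\setminus A$ put $x_i=9/(2\Delta_i^2)$ if $\Delta_i\le4\epsilon$ and $x_i=9z_i/(2\Delta_i^2)$ otherwise. Put $x_i=0$ elsewhere. Each $\lambda\in\Lambda\cap H$ has $\lambda_j\ge\mu^*$ for some $j\in B_0\setminus A$. If $\Delta_j\le4\epsilon$, the term of $j$ suffices. Otherwise each $i\in B_0$ in the closed $S$-neighborhood of $j$ has $\Delta_i>3\epsilon$, and $\lambda_i-\mu_i\ge\Delta_i-\epsilon\ge2\Delta_i/3$. Its term is at least $2z_i$, and these terms sum to at least $2$. So $x$ is feasible for $\Lambda\cap H$.

\subsection{Part (a)}
\emph{The routine \textsc{Orient}.} For $uv\in F$ with $g=\mu_u-\mu_v>0$, let $\hat g_n$ be the difference of the sample means after $n$ plays of each arm. The sub-Gaussian tail bound gives $\PP(\hat g_n\le g-\sqrt{12L/n})\le T^{-3}$. Outside an event of probability at most $k/T^2$, this happens for no edge of $F$ and no $n\le T$.

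In that case no comparison stops with the wrong sign, and each stops once $n\ge48L/g^2$. The comparisons then cost at most $48WL+2k\Dmax$, and UCB runs on $B_\sigma\supseteq A$. The exceptional event contributes at most $k\Dmax$. By (\ref{eq:ucb}), the regret of \textsc{Orient} is at most
\[
R_0=48UL+3(k+|B_\sigma|)\Dmax .
\]
This proves (a) when the policy falls back in line 1. Assume from now on that it does not.

\emph{The estimates.} Let $\mathcal E$ be the event that $|\hat\mu_i-\mu_i|\le w$ for all $i$. Rounding adds an error of at most $w/2$, so $\PP(\mathcal E^c)\le2Ke^{-r^3w^2/8}\le L^{-2}$. Since $2w<\epsilon$, on $\mathcal E$ we have
\[
\hat\sigma=\sigma,\qquad|\hat\Delta_i-\Delta_i|\le2w,\qquad A\subseteq\hat A\subseteq B_\sigma,\qquad\hat U\le U.
\]

\emph{The test.} Condition on the estimates, and suppose that line 4 is reached with $\hat A\cap A=\emptyset$. Then $\mu\in\Lambda(\hat\sigma,\hat A)$. Put $y_i=(|\mu_i-\hat\mu_i|-2w)_+$. For the test to pass, the new sample mean of each arm with $y_i>0$ must deviate from $\mu_i$ by at least $y_i$ in a specified direction. Arm $i$ is played at least $x_iL$ times. By independence and the constraint in (\ref{eq:program}), the test passes with probability at most
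\begin{equation}\label{eq:sound}
\exp\Big(-\frac L2\sum_ix_iy_i^2\Big)\le\frac1T .
\end{equation}

\emph{The total.} Recall that $K\le r\le L^{1/5}$. The regret splits into six contributions.
\begin{enumerate}
\item The $2r^3$ plays of each arm that do not depend on $x$ cost at most $2L^{4/5}\Dmax$.
\item On $\mathcal E$, the plays $\lfloor x_iL\rfloor$ cost at most $L\sum_ix_i(\hat\Delta_i+2w)\le5UL$.
\item On $\mathcal E^c$, they contribute at most $L^{-2}\cdot2rKL\Dmax\le2\Dmax$.
\item The final phase after a fallback, or after a pass on $\mathcal E$, has conditional regret at most $R_0$.
\item A pass with $\hat A\cap A=\emptyset$ contributes at most $\Dmax$, by (\ref{eq:sound}).
\item A pass on $\mathcal E^c$ with $\hat A\cap A\ne\emptyset$ contributes at most $L^{-2}K(16L/\Dmin+3\Dmax)\le16/\Dmin+3\Dmax$, by (\ref{eq:ucb}).
\end{enumerate}
Their sum is the bound in (a).

\subsection{Part (b)}
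Contributions 1, 3, 5 and 6 are $o(L)$, so it remains to sharpen 2 and 4. Note that $U>0$: either $k\ge1$ and $W>0$, or $D=\emptyset$ and $B_\sigma=V\ne A$. By (\ref{eq:4U}), every sufficiently small $\eta>0$ satisfies $(1+\eta)(\bar c+\eta)<5U$. Fix such an $\eta$ and a vector $x^\circ$ that is feasible for $\Lambda$ and has cost at most $\bar c+\eta$.

Let $T$ be large and suppose that $\mathcal E$ holds. Then $4w<\Dmin$, so $\hat A=A$. Also $\hat U=U-o(1)$, uniformly on $\mathcal E$. For $\lambda\in\Lambda$ we have $|\lambda_i-\mu_i|\le(|\lambda_i-\hat\mu_i|-2w)_++3w$. Minkowski's inequality gives
\[
\Big(\sum_ix^\circ_i(|\lambda_i-\hat\mu_i|-2w)_+^2\Big)^{1/2}\ge\sqrt2-3w\Big(\sum_ix^\circ_i\Big)^{1/2}.
\]
Since $w\to0$ and $r\to\infty$, the vector $(1+\eta)x^\circ$ satisfies the constraint in (\ref{eq:program}) and lies in $[0,r]^K$. Hence $(r,\dots,r)$ satisfies it too. The computed $x$ has value at most $(1+\eta)(\bar c+\eta)+o(1)<5\hat U$. So line 4 is reached, and contribution 2 is at most $((1+\eta)(\bar c+\eta)+o(1))L$.

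Given $\mathcal E$, the test passes whenever all new sample means are within $w$ of the true means. This fails with probability at most $2Ke^{-r^3w^2/2}\le L^{-2}$. After a pass on $\mathcal E$, only optimal arms are played. Contribution 4 is therefore at most $2L^{-2}R_0=o(1)$. Letting $\eta\to0$ proves (b).

\subsection{Part (d)}
There are at most $K^2$ arcs, so the classes are found in polynomial time. The enumeration solves $O(Kk)$ linear programs. A system with strict inequalities is tested by maximizing a common slack. There are $O(K^3)$ potential pieces, and each is tested for emptiness in this way.

For given $x$, minimizing the left side of the constraint in (\ref{eq:program}) over the closure of a piece is a convex quadratic program. Its objective is $\sum_ix_iy_i^2$, and it has the additional constraints $y_i\ge0$ and $y_i\ge\pm(\lambda_i-\hat\mu_i)-2w$. Rational convex quadratic programs are solvable exactly in polynomial time \cite{ktk}. If some minimum is below $2$, its minimizer gives a violated linear constraint on $x$.

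We thus have a polynomial-time separation oracle for (\ref{eq:program}). Whenever the program is solved, its constraint set is convex and lies between $[r,2r]^K$ and $[0,2r]^K$. The ellipsoid method \cite{gls} then finds a point of this set within $1/r$ of the optimal value in polynomial time.

\section{Proof of Proposition \ref{prop:blocks}}\label{app:blocks}
Let $m\ge2$, and fix a subset $V'_a\subseteq V_a$ of size $m$ for each $a$. Consider three events.
\begin{enumerate}
\item Any two arms of any $V_a\cup V_{a+1}$ satisfy $d\le2$. A given pair fails with probability at most $(1-p_S)(1-p_S^2)^{2m-2}\le(1-p_S^2)^{2m-1}\le K^{-3}$. So the event fails with probability at most $1/K$.
\item For every $a$, each arm dissimilar to all of $V'_a$ has a $D$-neighbor in $V'_a$. This fails with probability at most $Kn\cdot K^{-2}\le1/m$.
\item The edges of $D$ between $V'_1$ and $V'_n$ form a connected bipartite graph. A random bipartite graph with sides of size $m$ and edge probability $q$ is connected with probability $1-o(1)$ when $mq-\log m\to\infty$ \cite{palasti}. This applies because $(1-p_D)^m\le m^{-2}$ gives $p_D\ge(2-o(1))\log m/m$.
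\end{enumerate}
Suppose that all three hold, and take an arc $(u,v)$ along which $\mu$ descends. If $v\in V_b$ with $b<n$, then $u$ is dissimilar to all of $V_{b+1}$. By the first two events, $(u,v)$ is linked to an arc $(u,v')$ with $v'\in V'_{b+1}$. Repeating this moves $v$ into $V_n$, and the symmetric argument moves $u$ into $V_1$. Two further moves give an arc in $V'_1\times V'_n$. Two such arcs that share an endpoint are linked, so by the third event they all lie in one component. Hence $k=1$.

\section{Proof of Proposition \ref{prop:minimax}}\label{app:minimax}
On $b$ arms with $1$-sub-Gaussian rewards, MOSS has regret at most $39\sqrt{bT}$ plus the sum of the gaps \cite[Theorem~9.1]{book}. Using this in place of (\ref{eq:ucb}) in the analysis of \textsc{Orient} gives the upper bound.

For the lower bound, choose for each $i\in B_\sigma$ a point of $\Theta_\sigma$ at which $i$ is optimal with value $0$. Let $\nu$ be the coordinatewise maximum of these points and of $(-\Delta_i)_{i\in V}$. Then $\nu\in\Theta_\sigma\cap[-\Dmax,0]^K$, and $\nu$ vanishes on $B_\sigma$.

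The rounded vector $\nu'_i=\epsilon\lceil\nu_i/\epsilon\rceil$ satisfies the weak inequalities of the cell. It equals $0$ on $B_\sigma$ and on all $S$-neighbors of $B_\sigma$, and it is at most $-\epsilon$ on all $D$-neighbors of $B_\sigma$. Its coordinates in $B_\sigma$ can therefore be replaced by arbitrary values in $[0,\epsilon]$ without leaving $\overline{\Theta_\sigma}$.

In this family of instances, the arms outside $B_\sigma$ have known nonpositive means. A play of such an arm can be simulated while an arm of $B_\sigma$ is played instead, and this does not increase regret. The problem is thus at least as hard as a $b$-armed Gaussian bandit with means in $[0,\epsilon]$. By \cite[Theorem~15.2]{book} and its proof, for $T\ge b-1$ every policy has regret at least $\sqrt{(b-1)T}/27$ on some $b$-armed Gaussian instance with means in $[0,\sqrt{(b-1)/T}]$. This interval is contained in $[0,\epsilon]$.

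Let $\lambda\in\overline{\Theta_\sigma}$ be the resulting instance. For $0<t\le1$, the vector $(1-t)\lambda+t\mu$ lies in $\Theta_\sigma$ and has largest gap at most $\Dmax+\epsilon$. For a fixed policy and horizon, regret is continuous in the Gaussian means. Letting $t\to0$ completes the proof.

\end{document}
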